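# Tensor Completion via Capped Frobenius Norm: A Short Proof of Criticality and a Counterexample to Boundedness

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main convergence theorem for the robust tensor completion algorithm of Li, Wang, Shi, So, and Sidiropoulos asserts that, from any initialization, the iterates are bounded, have an accumulation point, and that this point is critical. We show that the first two assertions are false, so the theorem cannot be proved as stated. For an open set of half-observed $2\times2\times3$ tensors, with rank one and the published parameters, the factors tend to infinity from an open set of initializations. We also give a short, self-contained proof of what remains true. For all data, orders, ranks, and initializations, the objective values converge and every accumulation point is critical for the objective at the limiting threshold. The same proof yields all three assertions if the factors are assumed bounded, or if a ridge penalty of any positive weight is added to the objective.**

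***Index Terms*—Capped Frobenius norm, counterexample, critical point, proximal block coordinate descent, tensor completion, tensor ring.**

## I. Introduction

A tensor with missing entries can often be recovered by fitting a low-rank model to the entries that are known. The tensor ring model [2] uses a cyclic product of small cores, which can be fitted one at a time by least squares [3]. Since least squares is sensitive to outliers, Li et al. [1] cap each squared residual at a threshold estimated from the current fit. They rewrite the capped loss in half-quadratic form [4] and minimize it by proximal block coordinate descent (PBCD). The resulting algorithm is called CFN-RTC.

Their analysis shows that the objective values converge [1, Th. 2]. Their main theorem [1, Th. 3] then makes three assertions for third-order tensors and any initialization with finite objective value:

- **(A)** the sequence of iterates is bounded;
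- **(B)** a subsequence converges to an accumulation point;
- **(C)** that accumulation point is critical.

Our aim was a simpler proof of this theorem at full strength. **No such proof exists, because (A) and (B) are false.** We prove the following instead.

1) Convergence of the objective values and assertion (C) hold for every accumulation point, at every order and rank, with no boundedness assumption. Criticality refers to the objective at the limiting threshold. The proofs use one scalar inequality and no external convergence theorem.
2) For the original algorithm, (A) holds exactly when the factors are bounded, and (B) holds exactly when they do not tend to infinity. If a positive ridge penalty is added, which changes the objective, then (A)–(C) always hold.
3) For the original algorithm with its published parameters, (A) and (B) fail on an open set of $2\times2\times3$ data. They fail for an open set of initializations at rank one, and for some initializations at every higher rank.

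Section II fixes notation and reviews earlier work. Section III states the convergence results, Section IV gives the counterexample, and Section V concludes. All proofs are in the appendices.

## II. Background

### A. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the maximum norm. The median $\mathrm{Med}$ of an even number of values is the mean of the middle two. The median absolute deviation of a vector is $\mathrm{MAD}(v)=\mathrm{Med}(|v-\mathrm{Med}(v)|)$.

A point $z^*$ is *critical* for a function $F$ if

$$F(z)\ge F(z^*)-o(\|z-z^*\|)\quad\text{as } z\to z^*. \tag{1}$$

This says that zero is a Fréchet subgradient. For locally Lipschitz $F$, it implies criticality in the limiting and Clarke senses as well.

### B. Basic Operations

Let an $I_1\times\cdots\times I_N$ tensor be observed on a nonempty index set $\Phi$, and let $m\in\mathbb R^\Phi$ list the observations. A tensor ring of rank $R$ has cores $\mathcal Y_n\in\mathbb R^{R\times I_n\times R}$. Let $y_n$ be the vectorization of $\mathcal Y_n$ and put $x=(y_1,\dots,y_N)$. The fitted values and the residual are

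$$h(x)_l=\mathrm{tr}\big(\mathcal Y_1(:,l_1,:)\cdots\mathcal Y_N(:,l_N,:)\big)\quad(l\in\Phi),\qquad r(x)=m-h(x).$$

The map $r$ is polynomial, and it is affine in each $y_n$.

For $\theta\ge0$, the penalty and the hard threshold of [1] are

$$\psi_\theta(\sigma)=\begin{cases}2\theta|\sigma|-\sigma^2,&|\sigma|<\theta\\ \theta^2,&|\sigma|\ge\theta,\end{cases}\qquad T_\theta(\rho)=\begin{cases}0,&|\rho|<\theta\\ \rho,&|\rho|\ge\theta.\end{cases}$$

The function $\psi_\theta(\sigma)$ is nonnegative, continuous in $(\theta,\sigma)$, and nondecreasing in $\theta$. On vectors, $T_\theta$ acts entrywise.

### C. Related Work

Grippo and Sciandrone [5] proved that the accumulation points of PBCD are critical for a fixed smooth objective. Li, Kindermann, and Navasca [6] adapted that argument to tensor decomposition and pointed out that proximal terms do not force the factors to stay bounded. Our positive results follow this scheme of descent followed by a limit in the optimality conditions, and we claim no novelty for it. Attouch et al. [7] obtain convergence of whole bounded sequences for a fixed nonsmooth objective, using the Kurdyka–Łojasiewicz inequality. Wang and So [8] state results resembling (A) and (C) for a different matrix algorithm, under a full-rank assumption. We do not examine that algorithm.

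It is well known that best low-rank approximations may fail to exist, both for tensors [9] and for matrices with missing entries [10, Example 2]. Our counterexample uses a sign obstruction to real rank-one completion described by Kahle et al. [11, Example 1.1], who trace it to Kruskal. Ridge penalties are a standard remedy for such degeneracy; see [6, Sec. 4.1] and the work of Paatero cited there.

Nonexistence of a minimizer does not by itself refute (A) or (B). The iterates could stop at another critical point, or the adaptive threshold could discard the conflicting observations as outliers. Our example excludes both possibilities.

## III. Algorithm and Its Convergence

### A. Algorithm Description

For an outlier vector $s\in\mathbb R^\Phi$ and a weight $\mu\ge0$, define

$$\mathcal L_\theta(s,x)=\|r(x)-s\|^2+\sum_{l\in\Phi}\psi_\theta(s_l)+\mu\|x\|^2. \tag{2}$$

Fix $\lambda>0$, $\zeta>0$, $\theta^0\ge0$, and any initial point $(s^1,x^1)$. For $k=1,2,\dots$, compute

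$$\theta^k=\min\big(\theta^{k-1},\,1.4826\,\zeta\,\mathrm{MAD}(r(x^k))\big) \tag{3a}$$

$$s^{k+1}=T_{\theta^k}(r(x^k)) \tag{3b}$$

and then, for $n=1,\dots,N$ in turn,

$$y_n^{k+1}=\arg\min_y\ \mathcal L_{\theta^k}\big(s^{k+1},y_1^{k+1},\dots,y_{n-1}^{k+1},y,y_{n+1}^k,\dots,y_N^k\big)+\lambda\|y-y_n^k\|^2. \tag{3c}$$

Each problem in (3c) is a strongly convex quadratic, so the iteration is well defined.

**For $\mu=0$, this is CFN-RTC** [1, Algorithm 1], whose published parameters are $\zeta=3$, $\theta^0=10$, and $\lambda=10^{-8}$. As in any asymptotic statement about it, the stopping rules are omitted. For $\mu>0$, the only change is that the matrix $A_l^TA_l+\lambda I$ inverted in [1, eq. (40)] becomes $A_l^TA_l+(\lambda+\mu)I$.

The following lemma shows that (3b) minimizes $\mathcal L_{\theta^k}(\cdot,x^k)$. It also recovers the half-quadratic reformulation of [1].

*Lemma 1:* For all $\theta\ge0$ and $\rho,\sigma\in\mathbb R$,

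$$(\rho-\sigma)^2+\psi_\theta(\sigma)\ge\min(\rho^2,\theta^2),$$

with equality at $\sigma=T_\theta(\rho)$.

See Appendix A for the proof.

### B. Convergence Analysis

The thresholds are nonnegative and nonincreasing, so they have a limit $\theta^*\ge0$. Put $L^k=\mathcal L_{\theta^k}(s^k,x^k)$. Both theorems below hold for all data, orders, ranks, and initializations.

*Theorem 1:* Let $\mu\ge0$. No update in (3) increases the objective, and

$$0\le L^{k+1}\le L^k-\lambda\|x^{k+1}-x^k\|^2. \tag{4}$$

Hence $\{L^k\}$ converges and $x^{k+1}-x^k\to0$.

See Appendix B for the proof.

*Theorem 2:* Let $\mu\ge0$, and let $\{(s^k,x^k)\}$ be generated by (3).

1) Every accumulation point $(s^*,x^*)$ is critical for $\mathcal L_{\theta^*}$. Moreover, $s^*$ minimizes $\mathcal L_{\theta^*}(\cdot,x^*)$, and $\nabla_x\mathcal L_{\theta^*}(s^*,x^*)=0$.
2) The sequence is bounded if and only if $\{x^k\}$ is bounded. It has an accumulation point if and only if $\|x^k\|\not\to\infty$.
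3) If $\mu>0$, the sequence is bounded, so (A)–(C) all hold.

See Appendix C for the proof.

### C. Comparison With Earlier Proofs

The apparent difficulty in (C) is that $T_\theta$ is discontinuous and $\theta$ varies, so $s^{k+1}-s^k$ is not controlled by (4). We avoid it by passing to the limit in the updates that *produce* the convergent subsequence. These involve $s^{k+1}$ but never $s^k$. We also keep the optimality of $s^{k+1}$ as an inequality between function values, which survives the limit by continuity.

As a result, the proof needs neither the conjugate-function lemma nor the subgradient formula used in [1]. It needs no Lipschitz constants, no closedness property of subdifferentials, and no separate case for $\theta^*=0$. The supplementary appendices of [1] were not available to us, so we do not compare with them line by line or identify the step that fails.

## IV. Counterexample

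Consider the $2\times2\times3$ tensor with frontal slices

$$\begin{bmatrix}-0.1&?\\ ?&1\end{bmatrix},\qquad\begin{bmatrix}?&3\\ 1&?\end{bmatrix},\qquad\begin{bmatrix}?&1\\ 3&?\end{bmatrix},$$

where question marks denote missing entries. List the observed positions in the order $111,221,122,123,212,213$. The data vector is then

$$\bar m=(-0.1,\,1,\,3,\,1,\,1,\,3).$$

*Theorem 3:* Let $\mu=0$, $\zeta=3$, $\theta^0=10$, and $\lambda>0$. Let the data on these six positions satisfy $\|m-\bar m\|\le10^{-3}$.

1) For $R=1$, the set $U=\{x:\|r(x)\|\le2.01\}$ has nonempty interior. From every $x^1\in U$, iteration (3) gives $\theta^k>4/3$ and $s^{k+1}=0$ for all $k\ge1$, and $\|x^k\|\to\infty$.
2) For every $R\ge2$, the same conclusions about the iterates hold for some initializations.

In both cases the iterates have no accumulation point, so (A) and (B) are false.

See Appendix D for the proof.

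In this example, the first two observations and the signs of the others are incompatible with a real rank-one tensor. The last four observations leave residuals near $\pm1$, which keep the threshold high enough that no entry is ever discarded. At rank one, any random initialization with an everywhere positive density diverges with positive probability.

*Remark:* Rescaling the cores does not repair the theorem. The proof shows that, for $R=1$, any factor update that does not increase $\mathcal L_{\theta^k}(s^{k+1},\cdot)$ keeps $x^k$ in the closed set $U$ and keeps $s^{k+1}=0$. It also shows that no point $(0,x)$ with $x\in U$ is critical. Thus no such replacement for (3c) can satisfy both (B) and (C) here.

## V. Conclusion

The convergence theorem for CFN-RTC is false as stated, because the factors can tend to infinity. Its objective values do converge, and every accumulation point is critical at the limiting threshold. The full conclusion holds if the factors are assumed bounded or if a positive ridge penalty is added. These results concern the infinite iteration and do not call into question the experiments reported in [1].

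## Appendix A: Proof of Lemma 1

If $|\sigma|\ge\theta$, the left side is at least $\theta^2$. Otherwise put $t=|\sigma|/\theta\in[0,1)$. The left side is then

$$\rho^2-2\rho\sigma+2\theta|\sigma|\ \ge\ \rho^2+2t\theta(\theta-|\rho|)\ =\ (1-t)\rho^2+t\big(\theta^2+(\theta-|\rho|)^2\big)\ \ge\ \min(\rho^2,\theta^2).$$

Substituting $\sigma=T_\theta(\rho)$ gives $\rho^2$ if $|\rho|<\theta$, and $\theta^2$ otherwise. ∎

## Appendix B: Proof of Theorem 1

By Lemma 1, step (3b) does not increase the objective. Comparison with $y=y_n^k$ shows that step (3c) lowers it by at least $\lambda\|y_n^{k+1}-y_n^k\|^2$. Step (3a) does not increase it, since $\psi_\theta$ is nondecreasing in $\theta$. Adding these inequalities gives (4), where $L^{k+1}\ge0$ because every term of (2) is nonnegative. Hence $\{L^k\}$ converges, and $\lambda\|x^{k+1}-x^k\|^2\le L^k-L^{k+1}\to0$. ∎

## Appendix C: Proof of Theorem 2

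*1)* Let $(s^{k+1},x^{k+1})\to(s^*,x^*)$ as $k$ runs through an infinite set $K$. By Theorem 1, $x^k$ and all the intermediate points

$$x^{k,n}=(y_1^{k+1},\dots,y_n^{k+1},y_{n+1}^k,\dots,y_N^k)$$

also tend to $x^*$ along $K$. The optimality of steps (3b) and (3c) gives

$$\mathcal L_{\theta^k}(s^{k+1},x^k)\le\mathcal L_{\theta^k}(s,x^k)\ \text{ for all } s,\qquad \nabla_{y_n}\mathcal L_{\theta^k}(s^{k+1},x^{k,n})=-2\lambda(y_n^{k+1}-y_n^k).$$

Both $\mathcal L$ and $\nabla_x\mathcal L$ are continuous in $(\theta,s,x)$. Writing $F=\mathcal L_{\theta^*}$ and taking limits along $K$, we obtain

$$F(s^*,x^*)\le F(s,x^*)\ \text{ for all } s,\qquad\nabla_xF(s^*,x^*)=0. \tag{5}$$

The only term of $F$ that couples $s$ and $x$ is $-2\langle s,r(x)\rangle$. Therefore

$$F(s,x)-F(s^*,x^*)=\big[F(s,x^*)-F(s^*,x^*)\big]+\big[F(s^*,x)-F(s^*,x^*)\big]-2\langle s-s^*,\,r(x)-r(x^*)\rangle.$$

By (5), the first bracket is nonnegative and the second is $o(\|x-x^*\|)$. The last term is $O(\|s-s^*\|\,\|x-x^*\|)$. This proves (1).

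*2)* By (2) and (4), $\|s^k\|\le\|r(x^k)\|+\sqrt{L^1}$. Hence $s^k$ is bounded along any set of indices on which $x^k$ is bounded. Both claims follow, the second by the Bolzano–Weierstrass theorem.

*3)* By (2) and (4), $\mu\|x^k\|^2\le L^1$. Now apply parts 1) and 2). ∎

## Appendix D: Proof of Theorem 3

For $R=1$, the cores are vectors $a,b\in\mathbb R^2$ and $c\in\mathbb R^3$, and

$$h=h(x)=(a_1b_1c_1,\ a_2b_2c_1,\ a_1b_2c_2,\ a_1b_2c_3,\ a_2b_1c_2,\ a_2b_1c_3).$$

At $a=b=(0.1,1)$ and $c=(1,20,20)$, we have $h=(0.01,1,2,2,2,2)$ and $\|\bar m-h\|^2=4.0121$. So $\|r\|<2.005$ there, and $U$ has nonempty interior.

*Step 1: The residual is nearly constant on $U$.* Write $\bar m=p+e$ with

$$p=(-0.1,1,2,2,2,2),\qquad e=(0,0,1,-1,-1,1).$$

The matrix $X=\begin{bmatrix}h_3&h_4\\h_5&h_6\end{bmatrix}$ is singular, so $Xv=0$ for some unit vector $v$. The last four entries of $p+2e$ are $(4,0,0,4)$, and thus

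$$\|p+2e-h\|\ge\|4I-X\|\ge\|(4I-X)v\|=4.$$

For $x\in U$ we have $\|\bar m-h\|\le2.011$. The parallelogram law now gives

$$\|p-h\|^2=2\|\bar m-h\|^2+2\|e\|^2-\|p+2e-h\|^2\le2(2.011)^2+8-16<0.09.$$

Since $r(x)-e=(m-\bar m)+(p-h)$, it follows that

$$\|h(x)-p\|_\infty<0.3,\qquad\|r(x)-e\|_\infty<1/3\qquad(x\in U). \tag{6}$$

*Step 2: The iterates stay in $U$.* The median is $1$-Lipschitz in the maximum norm, so $\mathrm{MAD}$ is $2$-Lipschitz. Since $\mathrm{MAD}(e)=1$, (6) gives $\mathrm{MAD}(r(x))>1/3$ on $U$. Hence

$$1.4826\,\zeta\,\mathrm{MAD}(r(x))>1.4826>4/3>\|r(x)\|_\infty\qquad(x\in U).$$

Suppose that $x^k\in U$ and $\theta^{k-1}>4/3$, as is the case for $k=1$. Then (3a) gives $\theta^k>4/3$, and (3b) gives $s^{k+1}=0$. The updates (3c) do not increase $\mathcal L_{\theta^k}(0,x)=\|r(x)\|^2$, so $x^{k+1}\in U$. By induction, these statements hold for every $k$.

*Step 3: The gradient of $\|r\|^2$ does not vanish on $U$.* Let $x\in U$. By (6), $h_2$, $h_3$, and $h_5$ are positive, so none of $a_1,a_2,b_1,b_2,c_1,c_2$ is zero. The identity

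$$h_1h_2h_3h_5=(a_1a_2b_1b_2c_1c_2)^2$$

then gives $h_1>0$. Now replace $(a_1,b_1,c_2,c_3)$ by $(ta_1,tb_1,c_2/t,c_3/t)$. This multiplies $h_1$ by $t^2$ and leaves $h_2,\dots,h_6$ unchanged. Since $m_1<0$, the derivative of $\|r\|^2$ along this curve at $t=1$ is

$$4h_1(h_1-m_1)>0.$$

*Step 4: Divergence.* Suppose that $\|x^k\|\not\to\infty$. Then $\{x^k\}$ has an accumulation point $x^*$, which lies in the closed set $U$. By Step 2, $(0,x^*)$ is an accumulation point of the iterates. Theorem 2 gives $\nabla\|r\|^2(x^*)=0$, contradicting Step 3. This proves part 1).

*Step 5: Higher ranks.* For $R\ge2$, take a rank-one initialization in $U$. Place each of its scalars in the $(1,1)$ entry of the corresponding $R\times R$ slice, and set all other entries to zero. When two cores have this form, $h$ depends on the third only through the $(1,1)$ entries of its slices. Its other entries occur in (3c) only in the proximal term, so they remain zero. The iteration therefore reproduces the rank-one iteration, which proves part 2). ∎
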